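# Limit laws for the $L^p$ loss of Dirichlet kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The limiting distribution of the $L^p$ loss of the Dirichlet kernel density estimator on the $d$-dimensional simplex is studied for every $p\in[1,\infty)$. The target is $\beta$-Hölder with $\beta\in(0,2]$, and the bandwidth is the one used in the minimax analysis of Bertin, Genest, Klutchnikoff and Ouimet. The loss is shown to be asymptotically normal when $p<p_*=\min(3,2+2\beta/d)$. When $p>p_*$ and the target is positive at one vertex at least, normality fails. The limit is then a stable law of index $2/(p-1)$ if $\beta<d/2$. It is a functional of Poisson noise at the vertices if $\beta=d/2$, and of Gaussian noise if $\beta>d/2$. The critical cases are also treated. As a consequence, the loss has the minimax order in probability for $p<p_*+1$, but not for $p>p_*+1$. These results appear to be new even for Beta kernels.

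## 1. Introduction

A composition with $d+1$ parts is a vector of non-negative proportions with unit sum. It is identified with a point of the simplex
$$\mathcal S_d=\{s\in[0,1]^d:\|s\|_1\le1\},$$
whose last part is $s_{d+1}=1-\|s\|_1$. The vertex at which the $j$th part equals $1$ is denoted $e_j$.

Let $X_1,\dots,X_n$ be independent copies of a vector $X$ with density $f$ on $\mathcal S_d$. The Dirichlet kernel estimator with bandwidth $b>0$ is
$$f_{n,b}(s)=\frac1n\sum_{i=1}^nk(s,X_i),\qquad k(s,x)=\Gamma(1/b+d+1)\prod_{j=1}^{d+1}\frac{x_j^{s_j/b}}{\Gamma(s_j/b+1)}.$$
Smoothing with Dirichlet kernels goes back to Aitchison and Lauder [1], and the case $d=1$ is the Beta kernel estimator of Chen [7]. Ouimet and Tolosana-Delgado [18] proved, among other things, that $f_{n,b}(s)$ is asymptotically normal at a fixed interior point.

For $\beta\in(0,2]$, let $\Sigma(d,\beta,L)$ be the class of densities which are $\beta$-Hölder with constant $L$ for the $\ell^1$ norm. When $\beta>1$, this means that the first partial derivatives are $(\beta-1)$-Hölder. These densities are extended by continuity to the closed simplex. The minimax rate on this class is $\varphi_n=n^{-\beta/(d+2\beta)}$. Set
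$$b=c\,n^{-2/(d+2\beta)},\qquad W_n=\|f_{n,b}-f\|_p^p,\tag{1}$$
where $c>0$ is fixed.

Extending work in [4], Bertin et al. [3] showed that $\mathsf E(W_n)=O(\varphi_n^p)$ uniformly on the class when $p<3$, and also for some pairs $(p,\beta)$ with $3\le p<4$. They further showed that no bandwidth sequence achieves this rate when $p\ge4$. Ouimet [17] recently obtained parallel results for gamma kernels. In these papers, the number $3$ enters as an integrability condition in a moment inequality, and it is then partly circumvented. One may wonder whether anything really happens to the estimator at $p=3$. This question is answered here by finding the law of $W_n$.

For classical kernel estimators, the $L^p$ loss is asymptotically normal for every finite $p$ under suitable conditions. See [5, 12] for $p=2$, [8, 14] for general $p$, and [11] for $p=1$ without restriction on the density. For asymmetric kernels, the closest result seems to be the central limit theorem of Fernandes and Monteiro [10] for quadratic functionals of univariate estimators. A transition caused by the boundary is known for the Grenander estimator: Kulikov and Lopuhaä [15] proved that its $L^p$ loss is asymptotically normal for $p<5/2$, and they restored normality for larger $p$ by trimming the domain. In the present paper the loss is not trimmed, and the non-normal limits are identified.

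The behavior of $W_n$ depends on
$$p_*=\min(3,\,2+2\beta/d),\qquad F=f(e_1)+\dots+f(e_{d+1}).$$
It also depends on $nb^d$, which is the order of the expected number of observations within distance $b$ of a vertex where $f$ is positive. When $F>0$, the limits are as follows.

| | $\beta<d/2$ ($nb^d\to0$) | $\beta=d/2$ ($nb^d=c^d$) | $\beta>d/2$ ($nb^d\to\infty$) |
|---|---|---|---|
| $p<p_*$ | normal | normal | normal |
| $p=p_*$ | stable (plus normal if $d=1$) | normal | normal |
| $p>p_*$ | stable | functional of Poisson noise | functional of Gaussian noise |

The normal limits are stated in Section 2 and the others in Section 3. The order of the loss in probability is deduced in Section 4, and Section 5 contains closing comments. All proofs are in the appendices.

Throughout, $\beta\in(0,2]$, $f\in\Sigma(d,\beta,L)$, $b$ is given by (1), $\ell=\ln(1/b)$, and $\mu_n$ is any median of $W_n$. Convergence in law is written $\rightsquigarrow$. The relation $u\ll v$ means that $|u|\le Cv$ for large $n$, and $u\asymp v$ means that $u\ll v\ll u$. Constants may depend on $d,\beta,L,c,p$ and on fixed exponents. Those in lower bounds may also depend on $f$.

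## 2. Normality result

The first result gives the range in which the Dirichlet kernel estimator behaves like a classical one.

**Proposition 1.** *Suppose either that $1\le p<p_*$, or that $p=3$, $\beta\ge d/2$ and $F>0$. Then there are constants $\sigma_n$ such that*
$$(W_n-\mu_n)/\sigma_n\rightsquigarrow\mathcal N(0,1).$$
*One has $\sigma_n\asymp\varphi_n^p\,b^{d/4}$ in the first case and $\sigma_n\asymp\varphi_n^3\,b^{d/4}\ell^{d/2}$ in the second.*

The proof is given in Appendix A.

**Remark 1.** Since $p_*>2$, the $L^1$ and $L^2$ losses are asymptotically normal in every dimension and for every density in the class. No undersmoothing is needed: the bias may be of the same order as the standard deviation.

**Remark 2.** When $\beta\ge d/2$, the proof shows that $\mu_n$ and $\sigma_n^2$ can be replaced by the mean and variance of $W_n$. When $\beta<d/2$, one can use the mean and variance of the variable $U$ defined in Appendix A.

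## 3. Non-normality results

Suppose first that $\beta<d/2$ and $p>2$. Let $\lambda_d$ be the density of the sum of $d$ independent uniform variables on $[0,1]$, and set
$$\alpha=\frac2{p-1},\qquad\Lambda=F\,\lambda_d(d/2+\beta),\qquad a_n=\frac1{n\,p^{d/2}}\left\{\frac{\ell^{d-1}}{(2\pi)^d\,nb^d}\right\}^{(p-1)/2}.$$
Let $\tau_1<\tau_2<\cdots$ be the points of a Poisson process of rate $\Lambda$ on $(0,\infty)$. Define
$$S=\sum_i\tau_i^{-1/\alpha}\quad\text{if }p>3,\qquad S=\lim_{T\to\infty}\Big(\sum_{\tau_i<T}\tau_i^{-1/\alpha}-\Lambda\int_1^Tu^{-1/\alpha}du\Big)\quad\text{if }p\le3.$$
If $F>0$, then $S$ is stable with index $\alpha$ and totally skewed to the right. If $F=0$, then $S=0$.

**Proposition 2.** *Suppose that $\beta<d/2$, $p\ge p_*$ and $F>0$.*

(i) *If $p>p_*$ or $d\ge2$, then $(W_n-\mu_n)/a_n\rightsquigarrow S-\operatorname{med}(S)$.*

(ii) *If $p=p_*$ and $d=1$, then $(W_n-\mu_n)/a_n$ is tight. Each subsequential limit has the form $S+\varsigma G-\operatorname{med}(S+\varsigma G)$, where $\varsigma\in(0,\infty)$ and $G$ is standard normal and independent of $S$.*

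Suppose next that $\beta\ge d/2$. Let $M_1,\dots,M_{d+1}$ be independent noises on $[0,\infty)^d$, defined as follows.

- If $\beta>d/2$, then $M_j$ is Gaussian white noise with variance $f(e_j)$ per unit volume.
- If $\beta=d/2$, then $c^{d/2}M_j$ is a compensated Poisson process with intensity $c^df(e_j)$.

For $u\in[0,\infty)^d$, consider measurable versions of the fields
$$\xi_j(u)=\int g(u,y)\,M_j(dy),\qquad g(u,y)=\prod_{l=1}^d\frac{y_l^{u_l}e^{-y_l}}{\Gamma(u_l+1)},$$
and set $a_n'=b^d(nb^d)^{-p/2}$.

**Proposition 3.** *Suppose that $\beta\ge d/2$, $p>3$ and $F>0$. Then*
$$\frac{W_n-\mathsf E(W_n)}{a_n'}\rightsquigarrow Y=\lim_{T\to\infty}\sum_{j=1}^{d+1}\int_{[0,T]^d}\big\{|\xi_j(u)|^p-\mathsf E|\xi_j(u)|^p\big\}\,du,$$
*where the limit in $T$ exists in mean square. Moreover, $\mathsf E(e^{\theta Y})=\infty$ for all $\theta>0$, so that $Y$ is neither normal nor constant.*

These propositions are proved in Appendices A and B, respectively.

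**Remark 3.** The laws of $S$ and $Y$ depend on $f$ only through its values at the $d+1$ vertices. When $F>0$, the exponent $3$ has a meaning in every regime. If $\beta\ge d/2$, it is the last exponent at which the limit is normal. If $\beta<d/2$, it is the first at which the limit has infinite mean.

## 4. Order of the loss in probability

The estimator will be said to attain the minimax order in probability if
$$\lim_{C\to\infty}\limsup_{n\to\infty}\sup_{f\in\Sigma(d,\beta,L)}\mathsf P\big(\|f_{n,b}-f\|_p>C\varphi_n\big)=0.\tag{2}$$
The threshold for this property lies exactly one unit above the threshold for normality.

**Proposition 4.**

(i) *If $p<p_*+1$, then (2) holds. Furthermore, for each $f$, one has $\mu_n\asymp\varphi_n^p$ and $W_n/\mu_n\to1$ in probability.*

(ii) *If $p>p_*+1$ and $F>0$, then $W_n/\varphi_n^p\to\infty$ in probability. More precisely,*
$$\frac{W_n}{a_n}\rightsquigarrow S\quad\text{if }\beta<d/2,\qquad\frac{W_n}{a_n'}\rightsquigarrow\sum_{j=1}^{d+1}\int_{[0,\infty)^d}|\xi_j(u)|^p\,du\quad\text{if }\beta\ge d/2.$$

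(iii) *If $p=p_*+1$, then (2) holds when $d=1$ and $\beta<1/2$. In all other cases, $F>0$ implies that $W_n/\varphi_n^p\to\infty$ in probability.*

The proof is in Appendix C. The range $p<\min(4,3+2\beta/d)$ in (i) strictly contains the range for which the risk was bounded in [3]. The convergence $W_n/\mu_n\to1$ is a form of relative stability, a property established by Devroye [9] for the $L^1$ loss of classical kernel estimators. By (ii), it fails for $p>p_*+1$, where the loss remains random at first order. If in addition $\beta<d/2$, then $\mathsf E(W_n)/\mu_n\to\infty$ by Fatou's lemma, so the risk overstates the typical loss.

As an example, take the uniform density, for which $F=(d+1)!$, and the customary bandwidth $b=cn^{-2/(d+4)}$.

- With at most five parts, the loss is asymptotically normal if and only if $p\le3$. Beyond that, the limit is driven by Gaussian noise for two to four parts, and by Poisson noise for five parts.
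- With six parts or more, normality holds if and only if $p<2+4/d$. For six parts and $p=3$, the limit is stable with $\alpha=1$ and $\Lambda=720/384=15/8$.

## 5. Conclusion

The $L^p$ loss of the Dirichlet kernel estimator undergoes two transitions. At $p_*$, the vertices take control of its fluctuations. At $p_*+1$, they take control of its size. When $\beta\ge d/2$, these thresholds are the numbers $3$ and $4$ that appear in [3, 4, 17].

This matters for goodness-of-fit tests based on $W_n$. A normal calibration is invalid for $p>p_*$ whenever the null density is positive at a vertex. Undersmoothing aggravates the problem, because it amounts to using a smaller $\beta$ in (1) and thus moves $p_*$ toward $2$.

Two points are not addressed. The constant $\sigma_n$ depends on the bias and is not given in closed form. Also, no non-degenerate limit is obtained when $p\ge p_*$ and $f$ vanishes at every vertex. The answer in that case should depend on how fast $f$ vanishes.

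## Appendix A. Proof of Propositions 1 and 2

Write $N=nb^{d/2}$ and $m=nb^d$, so that $N^2=nm$ and $\varphi_n\asymp N^{-1/2}\asymp b^{\beta/2}$. Define
$$\Pi(s)=\prod_{j=1}^{d+1}(s_j+b),\qquad v=b^{d/2}\Pi^{1/2},\qquad\varepsilon=\frac1{nv},\qquad\rho(s,x)^2=\frac1b\sum_{j=1}^{d+1}\big(\sqrt{s_j}-\sqrt{x_j}\big)^2.$$
Here $v(s)$ is the effective volume of the kernel at $s$. One has $b^d\ll v\ll b^{d/2}$ and $1/N\ll\varepsilon\ll1/m$.

Let $B(s,R)$ be the closed $\rho$-ball in $\mathcal S_d$, and let $\mathcal C_j$ be the set of points whose largest part is the $j$th. Let $\iota_j(u)$ be the point whose parts other than the $j$th are $bu_1,\dots,bu_d$. Volumes and cardinalities are denoted $|\cdot|$.

The next three lemmas are proved in Appendix D.

**Lemma A1.**

(a) *One has $k(s,x)\ll e^{-\rho(s,x)^2}/v(s)$ and $|B(s,R)|\ll(1+R)^{2d}v(s)$. Also, $x_j+b\le\{1+\rho(s,x)\}^2(s_j+b)$ for each $j$. For fixed $q>0$ and $r\ge0$,*
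$$\int\{k(s,x)^q+k(x,s)^q\}\,\varepsilon(x)^r\,dx\ll v(s)^{1-q}\varepsilon(s)^r.\tag{A.1}$$
*The integral over the complement of $B(s,R)$ obeys this bound with an extra factor $e^{-R}$.*

(b) *Let $x=x^{(n)}$ satisfy $\min_jx_j/b\to\infty$. Then $|B(x,1)|\gg v(x)$. For fixed $R$, one has $k(s,y)\gg_R1/v(x)$ for all $s,y\in B(x,R)$.*

(c) *If moreover $x$ tends to a vertex, then $\int k(s,x)^p\,ds\sim\kappa\,v(x)^{1-p}$, where $\kappa=p^{-d/2}(2\pi)^{-d(p-1)/2}$.*

(d) *For fixed $u$ and $y$, one has $b^dk\{\iota_j(u),\iota_j(y)\}\to g(u,y)$.*

**Lemma A2.**

(a) *The integral $\int\Pi^{-q}$ is of exact order $1$, $\ell^d$ or $b^{-d(q-1)}$ according as $0\le q<1$, $q=1$ or $q>1$. Also, $|\{\Pi<y\}|\ll y\,\ell^{d-1}$ uniformly in $y>0$.*

(b) *Let $\beta<d/2$ and $y_n=1/(n\ell^{d-1})$. For each $T>0$, one has $n\,\mathsf P\{\Pi(X)<Ty_n\}\to\Lambda T$. Up to $o(1/n)$, this probability is carried by the points having $d$ parts such that $be^{\sqrt\ell}\le x_l+b\le e^{-\sqrt\ell}$.*

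For a truncation level $t\in[1,\infty]$, put
$$h_x^t(s)=n^{-1}k(s,x)\mathbf 1\{\varepsilon(x)\le t\},\qquad Z^t=\sum_{i=1}^nh^t_{X_i}-f,\qquad Z_i^t=Z^t-h^t_{X_i}.$$
The superscript is dropped when $t=\infty$, so that $W_n=\int|Z|^p$. Given a Borel set $\mathcal B$, the cost of adding a point $x$ is
$$D_i(x)=\int_{\mathcal B}\big(|Z_i^t+h_x^t|^p-|Z_i^t|^p\big).$$

**Lemma A3.** *The following bounds are uniform in $t$, $\mathcal B$ and $f$. For fixed $r\ge0$, at every point $s$,*
$$\mathsf E|Z^t|^r+\mathsf E|Z_i^t|^r\ll\varepsilon^{r/2}+\mathbf 1_{\{r>2\}}\,n\,\mathsf E\{(h_X^t)^r\}\ll\varepsilon^{r/2}+\mathbf 1_{\{r>2\}}\,\varepsilon^{r-1}.\tag{A.2}$$
*If $\varepsilon\ll1$ on $\mathcal B$, then for fixed $q\ge2$,*
$$\mathsf E|D_i(x)|^q\ll\big\{\varepsilon(x)^{(p-1)/2}/n\big\}^q,\qquad\mathsf{var}\int_{\mathcal B}|Z^t|^p\ll\frac1n\int_{\mathcal B}\varepsilon^{p-1}.\tag{A.3}$$
*If $\varepsilon\ge1$ on $\mathcal B$, then*
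$$\mathsf{var}\int_{\mathcal B}|Z^t|^p\ll\frac1n\int_{\{\varepsilon\le t\}}\varepsilon^{\max(2,\,2p-2)}.\tag{A.4}$$

The loss is now split according to whether observations are dense or sparse at the scale of the kernel. Let $\mathcal D=\mathcal S_d$ if $\beta\ge d/2$, and $\mathcal D=\{\varepsilon\le1\}$ otherwise. In both cases $\varepsilon\ll1$ on $\mathcal D$. Set
$$U=\int_{\mathcal D}|Z|^p,\qquad V=W_n-U,\qquad\omega_n^2=\frac1n\int\varepsilon^{p-1}=N^{-p}b^{d/2}\int\Pi^{-(p-1)/2}.$$
By (A.3), one always has $\mathsf{var}(U)\ll\omega_n^2$.

**Lemma A4.** *Suppose either that $p<3$, or that $p=3$, $\beta\ge d/2$ and $F>0$. Then $\sigma_n^2=\mathsf{var}(U)\asymp\omega_n^2$ and $(U-\mathsf EU)/\sigma_n\rightsquigarrow\mathcal N(0,1)$.*

**Lemma A5.** *Suppose that $\beta<d/2$ and $p>2$.*

(a) *There are constants $c_n$ such that $(V-c_n)/a_n\rightsquigarrow S$.*

(b) *If $p>3$, one can take $c_n=0$, and $V=O_{\mathsf P}(a_n)$ uniformly in $f$.*

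(c) *If $p<3$ and $\omega_n\asymp a_n$, the convergences in (a) and in Lemma A4 hold jointly, with independent limits.*

### A.1. Proof of Propositions 1 and 2 assuming Lemmas A4 and A5

The order of $\omega_n$ is given by Lemma A2(a). If $\beta\ge d/2$, then $V=0$ and Lemma A4 applies to $W_n$ itself. Suppose now that $\beta<d/2$, so that $m$ is of the order of a negative power of $n$.

*Case $p\le2$.* By (A.4), $\mathsf{var}(V)\ll n^{-1}N^{-2}\ell^d=o(\omega_n^2)$. Hence $U$ determines the limit.

*Case $2<p<3$.* One has
$$a_n^2/\omega_n^2\asymp n^{d(p-p_*)/(d+2\beta)}\,\ell^{(d-1)(p-1)}.$$
If $p<p_*$, this ratio tends to $0$ and $U$ determines the limit. If $p>p_*$, or if $p=p_*$ and $d\ge2$, it tends to infinity and $V$ determines the limit. If $p=p_*$ and $d=1$, then $\sigma_n\asymp a_n$, and Lemma A5(c) gives the limit along any subsequence on which $\sigma_n/a_n$ converges.

*Case $p\ge3$.* Here $\omega_n^2\ll n^{-2}m^{2-p}\ell^d\ll m\ell^da_n^2=o(a_n^2)$. Hence $V$ determines the limit.

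In each case the limit has a unique median, so the centering constants can be replaced by $\mu_n$ as stated. $\square$

### A.2. Proof of Lemma A4

The argument combines a martingale decomposition with the locality of $D_i(x)$, in the spirit of Penrose and Yukich [19]. Take $\mathcal B=\mathcal D$ and $t=\infty$, and let
$$H_i(x)=\mathsf E\{D_i(x)\mid X_1,\dots,X_{i-1}\},\qquad\delta=\varepsilon^{(p-1)/2}/n,\qquad\bar H_i=H_i/\delta.$$
By (A.3), each moment of $\bar H_i(x)$ is bounded uniformly in $n,i,x$. Note also that $\int\delta^2=\omega_n^2/n$.

Since $U-D_i(X_i)$ does not depend on $X_i$, the variable $U-\mathsf EU$ is the sum of the martingale differences $H_i(X_i)-\int H_if$. Their conditional variances are
$$\Theta_i=\int H_i^2f-\Big(\int H_if\Big)^2.$$
By the martingale central limit theorem [13, Chapter 3], it suffices to check three conditions:

1. $n\int\delta^q=o(\omega_n^q)$ for some $q>2$;
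2. $\sum_i\mathsf E|\Theta_i-\mathsf E\Theta_i|=o(\omega_n^2)$;
3. $\sum_i\mathsf E\Theta_i\gg\omega_n^2$.

*Step 1: Lyapunov's condition.* If $p<3$, choose $q>2$ with $q(p-1)<4$. Lemma A2(a) gives $n\int\delta^q/\omega_n^q\ll n^{1-q/2}$. If $p=3$, take $q=4$; the ratio is then of order $1/(m\ell^{2d})$, with $m\gg1$. Both bounds tend to $0$.

*Step 2: concentration of the conditional variances.* Recompute $D_i(x)$ after deleting from $Z_i$ the terms $h_{X_l}$ with $X_l\notin B(x,2\ell)$. On $B(x,\ell)$, this changes $Z_i$ by $O(b^{-d}e^{-\ell^2})$. Outside that ball, $h_x=O(b^{-d}e^{-\ell^2})$. All the functions involved are $O(b^{-d})$, and $1/\delta$ is at most a power of $n$. Hence, up to a uniform deterministic error $o(1)$, $\bar H_i(x)$ is a function of the point set $\{X_1,\dots,X_{i-1}\}\cap B(x,2\ell)$.

Suppose that $\rho(x,y)>4\ell$. The two corresponding balls are then disjoint, and their union has probability $\varpi\ll\ell^{2d}b^{d/2}=o(1)$. A binomial law with success probability $\varpi$ is within total variation distance $\varpi$ of the Poisson law with the same mean [2]. Thus the sample restricted to the union is within distance $\varpi$ of a Poisson process. The joint law of its restrictions to the two balls is therefore within $3\varpi$ of the product of the marginals. Coupling and Hölder's inequality yield
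$$\mathsf{cov}\{\bar H_i(x)^r,\bar H_i(y)^r\}=o(1),\qquad r\in\{1,2\},\tag{A.5}$$
uniformly in $i$ and in such pairs $(x,y)$. For all other pairs, these covariances are bounded.

Let $\nu$ be the probability measure with density proportional to $\delta^2$. Then $\sup_x\nu\{B(x,4\ell)\}\to0$. Indeed, if $p<3$, the density of $\nu$ is dominated by a multiple of the integrable function $\prod_jx_j^{-(p-1)/2}$, while the volume of the ball tends to $0$. If $p=3$, each $\ln(y_j+b)$ varies by $O(\ln\ell)$ on the ball, and integration over each $\mathcal C_j$ gives the bound $O\{(\ln\ell)^d/\ell^d\}$.

The covariances in (A.5) therefore tend to $0$ in $L^2(\nu\otimes\nu)$, uniformly in $i$. By the Cauchy–Schwarz inequality,
$$\mathsf{var}\int H_i^2f=o(\omega_n^4/n^2),\qquad\mathsf{var}\int H_if=o(\omega_n^2/n).\tag{A.6}$$
As $\mathsf E(\int H_if)^2\ll\omega_n^2/n$, condition 2 follows.

*Step 3: lower bound on the variance.* Jensen's inequality gives $\int(\mathsf EH_i)^2f\ge(\int\mathsf EH_i\,f)^2$. Together with (A.6), this yields
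$$\mathsf E\Theta_i\ge\int\mathsf{var}\{\bar H_i(x)\}\,\delta(x)^2f(x)\,dx-o(\omega_n^2/n).\tag{A.7}$$

If $p<3$, let $\mathcal G_n$ be a fixed closed Euclidean ball in the interior of $\mathcal S_d$ on which $f>0$. If $p=3$, choose $j$ with $f(e_j)>0$ and let
$$\mathcal G_n=\{x:b^{2/3}\le x_l\le b^{1/3}\text{ for all }l\ne j\}.$$
In both cases $\nu(\mathcal G_n)\gg1$. Moreover, uniformly in $x\in\mathcal G_n$, one has $\min_lx_l/b\to\infty$, $\varepsilon(x)\to0$, and $f\gg1$ on $B(x,1)$. By (A.7), it is enough to show that $\mathsf{var}\{\bar H_i(x)\}\gg1$ for $x\in\mathcal G_n$ and $i>n/2$.

Let
$$Q=\varepsilon(x)^{-1/2}\sum_{l<i}\{h_{X_l}(x)-\mathsf Eh_{X_l}(x)\}.$$
Since $\mathsf E(Q^2)\ll1$, it suffices to bound $\mathsf{cov}\{\bar H_i(x),Q\}$ from below. With $\psi(z)=p|z|^{p-1}\operatorname{sgn}(z)$, this covariance equals
$$\int_{\mathcal D}k(s,x)\chi(s)\,ds,\qquad\chi(s)=\int_0^1\mathsf E\left[Q\,\psi\left\{\frac{Z_i(s)+uh_x(s)}{\varepsilon(x)^{1/2}}\right\}\right]du.\tag{A.8}$$
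By (A.2), $\chi(s)\ll\{\varepsilon(s)/\varepsilon(x)\}^{(p-1)/2}$ on $\mathcal D$. Hence the complement of $B(x,R)$ contributes $O(e^{-R})$ to (A.8).

Fix $R\ge1$; then $B(x,R)\subset\mathcal D$ for large $n$. Consider any sequence of triples $(x,i,s)$ with $x\in\mathcal G_n$, $i>n/2$ and $s\in B(x,R)$. The pair $(Z_i(s)/\varepsilon(x)^{1/2},Q)$ has bounded mean and variance. Its independent summands are $O_R\{\varepsilon(x)^{1/2}\}=o(1)$, and so is $h_x(s)/\varepsilon(x)^{1/2}$. The covariance of its components is
$$\frac{i-1}n\,v(x)\left\{\int k(s,y)k(x,y)f(y)\,dy-O(1)\right\}\gg_R1,$$
by Lemma A1(b). Along a subsequence, the pair thus converges to a normal vector $(\zeta_1,\zeta_2)$ with positive covariance. In particular, $\zeta_1$ has no atom at $0$. Uniform integrability follows from (A.2), so that
$$\chi(s)\to\mathsf{cov}\{\psi(\zeta_1),\zeta_2\}=\frac{\mathsf{cov}(\zeta_1,\zeta_2)}{\mathsf{var}(\zeta_1)}\,\mathsf{cov}\{\psi(\zeta_1),\zeta_1\}.$$
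This limit is positive because $\psi$ is non-decreasing and not constant.

As the sequence was arbitrary, $\chi$ is bounded below on $B(x,R)$ by a positive constant depending on $R$, for large $n$. Taking $R=1$ and using Lemma A1(b), one finds that $B(x,1)$ contributes at least some $c_0>0$ to (A.8). Now choose $R$ so large that the complement of $B(x,R)$ contributes at most $c_0/2$ in absolute value. The annulus between the two balls contributes a non-negative amount for large $n$. Hence (A.8) is at least $c_0/2$, which proves condition 3. $\square$

### A.3. Proof of Lemma A5

The few observations with the smallest values of $\Pi$ are treated separately, as in the order-statistics approach to stable limits of LePage et al. [16]. Let
$$t_n=(\ell^{d-1}/m)^{1/2},\qquad\gamma_i=\Pi(X_i)/y_n.$$
Then $t_n\to\infty$, $a_n=\kappa t_n^{p-1}/n$ and $\varepsilon(X_i)=t_n\gamma_i^{-1/2}$. By Lemma A2(b), the point process $\{\gamma_i\}$ converges in law on $[0,\infty)$ to $\{\tau_i\}$. By Lemma A2(a), $|\{\varepsilon>u\}|\ll t_n^2/(nu^2)$, whence
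$$\int_{\{\varepsilon\le t\}}\varepsilon^r\ll t_n^2\,t^{r-2}/n\qquad(r>2).\tag{A.9}$$

**Proof of Part (a).** Fix $T>0$ and set
$$t=t_nT^{-1/2},\qquad J=\{i:\gamma_i<T\},\qquad V^t=\int_{\mathcal D^c}|Z^t|^p.$$
Then $Z=Z^t+\sum_{i\in J}h_{X_i}$ and $\mathsf E|J|\ll T$. By (A.4) and (A.9),
$$\mathsf{var}(V^t)\ll a_n^2\,T^{2-p}.\tag{A.10}$$

For reals $z_0,\dots,z_K$, an expansion around the term of largest modulus gives
$$\Big|\,\big|\textstyle\sum_iz_i\big|^p-\sum_i|z_i|^p\Big|\le C_{K,p}\sum_{i\ne l}|z_i|^{p-1}|z_l|.$$
Since $Z^t=Z_i^t$ for $i\in J$, it follows that
$$\Big|V-V^t-\sum_{i\in J}\int_{\mathcal D^c}h_{X_i}^p\Big|\le C_{|J|,p}\sum_{i\in J}\Delta_i,$$
where
$$\Delta_i=\int\Big\{|Z_i^t|^{p-1}h_{X_i}+h_{X_i}^{p-1}\Big(|Z_i^t|+\sum_{l\ne i}h_{X_l}\Big)\Big\}.$$
Both $Z_i^t$ and the last sum are independent of $X_i$, and that sum has bounded mean. By (A.1) and (A.2), whenever $\varepsilon(x)\ge1$,
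$$\mathsf E(\Delta_i\mid X_i=x)\ll n^{-1}\big(\varepsilon^{(p-1)/2}+\varepsilon^{p-2}+\varepsilon^{p-3/2}\big)(x)\ll n^{-1}\varepsilon(x)^{p-3/2}.$$
Consequently,
$$\mathsf E\sum_{i\in J}\gamma_i^{1/\alpha}\Delta_i/a_n\ll t^{-1/2}\,\mathsf E|J|\to0.$$
As $|J|$ and $\max_i\gamma_i^{-1}$ are bounded in probability, $C_{|J|,p}\sum_{i\in J}\Delta_i=o_{\mathsf P}(a_n)$.

Next, Lemmas A1(c) and A2(b) give $\int h_{X_i}^p=a_n\gamma_i^{-1/\alpha}\{1+o_{\mathsf P}(1)\}$ uniformly in $i\in J$. Also, $h_x\ll1$ on $\mathcal D$, so that $\int_{\mathcal D}h_x^p\ll1/n=o(a_n)$. Therefore,
$$\frac{V-V^t}{a_n}=\sum_{i\in J}\gamma_i^{-1/\alpha}+o_{\mathsf P}(1)\rightsquigarrow\sum_{\tau_i<T}\tau_i^{-1/\alpha}.\tag{A.11}$$
Now let $T=T_n\to\infty$ slowly enough that the Prokhorov distance between the laws of the two ends of (A.11) tends to $0$. By (A.10), Part (a) holds with
$$c_n=\mathsf E(V^t)+\mathbf 1_{\{p\le3\}}\,a_n\Lambda\int_1^{T}u^{-1/\alpha}du.$$

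**Proof of Part (b).** Choose $r$ with $\max(2,p/2)<r<(p+1)/2$. On $\mathcal D^c$, one has $1<\varepsilon\ll t_n^2$. For fixed $T$, (A.1), (A.2) and (A.9) give
$$\mathsf E(V^t)\ll\int_{\mathcal D^c}\varepsilon^r+\int_{\{\varepsilon\le t\}}\varepsilon^{p-1}\ll\frac{t_n^{2r-2}+t_n^2t^{p-3}}n\ll a_n\big\{o(1)+T^{(3-p)/2}\big\}.$$
Letting $T\to\infty$ in (A.11) then shows that $V/a_n\rightsquigarrow S$. Moreover, $\mathsf P(V\ne V^t)\ll T$. Both bounds are uniform in $f$, so Markov's inequality with $T$ small proves the second assertion.

**Proof of Part (c).** Fix $T$. For $i\in J$, let $X_i'$ be an independent draw from the law of $X$ given $\varepsilon(X)\le t$. For $i\notin J$, let $X_i'=X_i$. The new sample is independent of $\{(i,X_i):i\in J\}$. Let $U'$ be the corresponding value of $U$. Since $h_x\ll1$ on $\mathcal D$,
$$|U-U'|\le C_{|J|}\sum_{i\in J}\int_{\mathcal D}\big(1+|Z_i|^{p-1}\big)\big(h_{X_i}+h_{X_i'}\big).$$
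By (A.1) and (A.2), the sum has mean $O(T/n)$. As $n\omega_n\asymp t_n^{p-1}\to\infty$, one gets $U-U'=o_{\mathsf P}(\omega_n)$. Thus $(U-\mathsf EU)/\sigma_n$ is asymptotically independent of the variable in (A.11). The last step of Part (a) can then be applied to the pair. $\square$

## Appendix B. Proof of Proposition 3

### B.1. Convergence near the vertices

Let $\xi_{n,j}(u)=m^{1/2}Z\{\iota_j(u)\}$. By (A.2) and $m\gg1$, each moment of $\xi_{n,j}(u)$ is bounded uniformly in $n$ and $u$. The moments of $\xi_j(u)$ are also bounded, because $0\le g\le1$ and $\int g(u,y)\,dy=1$. By the bias bound (D.2) below, $\mathsf E\,\xi_{n,j}(u)\ll(m/N)^{1/2}\to0$.

Fix finitely many points $u^{(r)}$ and reals $\theta_{jr}$, and let
$$\Psi_n(x)=\sum_{j,r}\theta_{jr}\,b^dk\{\iota_j(u^{(r)}),x\},\qquad\Psi_{n,j}(y)=\Psi_n\{\iota_j(y)\}.$$
For $\iota_j(y)\in\mathcal C_j$, Lemma A1(a) gives $|\Psi_{n,j}(y)|\le Ce^{-\|y\|_1/C}$. Here one uses that $\rho^2\gg1/b\ge\|y\|_1$ for the terms attached to the other vertices. By Lemma A1(d), $\Psi_{n,j}(y)\to\sum_r\theta_{jr}g(u^{(r)},y)$.

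The logarithm of the characteristic function of $m^{-1/2}\sum_i\{\Psi_n(X_i)-\mathsf E\Psi_n(X_i)\}$, evaluated at $1$, is
$$\sum_jm\int_{\iota_j^{-1}(\mathcal C_j)}\Big(e^{\mathrm i\Psi_{n,j}/\sqrt m}-1-\frac{\mathrm i\Psi_{n,j}}{\sqrt m}\Big)f\{\iota_j(y)\}\,dy+O(b^d).$$
By dominated convergence, it tends to the corresponding Gaussian exponent if $m\to\infty$, and to the compensated Poisson exponent if $m=c^d$. Hence the finite-dimensional laws of $(\xi_{n,j})_j$ converge to those of $(\xi_j)_j$.

Let $\mathcal O\subset[0,\infty)^d$ be a bounded Borel set of positive volume. Replace $\int_{\mathcal O}|\xi_{n,j}|^p$ by $|\mathcal O|$ times the average of the integrand at $K$ independent uniform points. The mean squared error is $O(1/K)$ uniformly in $n$, and the same holds for $\xi_j$. It follows that
$$\sum_j\frac1{a_n'}\int_{\iota_j(\mathcal O)}|Z|^p=\sum_j\int_{\mathcal O}|\xi_{n,j}|^p\rightsquigarrow\sum_j\int_{\mathcal O}|\xi_j|^p.\tag{B.1}$$
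The means and variances converge as well, by the moment bounds.

### B.2. The rest of the simplex

On $\mathcal C_j$, one has $\varepsilon\{\iota_j(u)\}\asymp m^{-1}\prod_l(1+u_l)^{-1/2}$. Let $\mathcal B$ be any Borel set disjoint from $\bigcup_j\iota_j([0,T]^d)$. By (A.3),
$$\mathsf{var}\int_{\mathcal B}|Z|^p\ll n^{-1}b^dm^{1-p}\,T^{(3-p)/2}=(a_n')^2\,T^{(3-p)/2}.\tag{B.2}$$
Combining (B.2) with (B.1) for $\mathcal O=[0,T']^d\setminus[0,T]^d$ shows that the integrals defining $Y$ form a Cauchy family in mean square. The stated convergence then follows from (B.1) with $\mathcal O=[0,T]^d$ and from (B.2), on letting $n\to\infty$ and then $T\to\infty$.

### B.3. The limit is not normal

Choose $j$ with $f(e_j)>0$ and let $\zeta=M_j([0,1]^d)$. Write $\xi_j=\xi^{\rm in}+\xi^{\rm out}$ for the independent contributions of the noise inside and outside $[0,1]^d$. For both types of noise,
$$\mathsf E\{\xi^{\rm in}(u)\mid\zeta\}=\zeta\bar g(u),\qquad\bar g(u)=\int_{[0,1]^d}g(u,y)\,dy>0.$$
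Both $\bar g(u)$ and $\{\mathsf E|\xi^{\rm in}(u)|^p\}^{1/p}$ are at most a constant times the integrable function $g^*(u)=\prod_l1/\Gamma(u_l+1)$. In particular, $\mathsf E|\xi_j|^p-\mathsf E|\xi^{\rm out}|^p\ll g^*$.

For $p\ge2$, there is a constant $c_p>0$ such that $|w+z|^p\ge|w|^p-p|w|^{p-1}|z|+c_p|z|^p$ for all reals $w,z$. Apply Jensen's inequality conditionally on $(\zeta,\xi^{\rm out})$, and then this bound, to get
$$\mathsf E\{|\xi_j(u)|^p\mid\zeta\}-\mathsf E|\xi_j(u)|^p\ge c_p|\zeta|^p\,\bar g(u)^p-C(1+|\zeta|)\,g^*(u).$$
Integration in $u$ yields $\mathsf E(Y\mid\zeta)\ge c'|\zeta|^p-C'(1+|\zeta|)$ with $c'>0$. The variable $\zeta$ is non-degenerate, and it is either normal or an affine function of a Poisson variable. As $p>2$, Jensen's inequality gives $\mathsf E(e^{\theta Y})=\infty$ for all $\theta>0$. $\square$

## Appendix C. Proof of Proposition 4

By (A.2), $\mathsf EU\ll\int_{\mathcal D}\varepsilon^{p/2}$ uniformly in $f$. This bound is $O(\varphi_n^p)$ when $p<4$.

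Conversely, on the sets $\mathcal G_n$ of Section A.2, Lemma A1(b) gives $\mathsf{var}(Z)\gg\varepsilon$, while $\mathsf E(Z^4)\ll\varepsilon^2$. The Paley–Zygmund inequality then yields $\mathsf E|Z|^p\gg\varepsilon^{p/2}$ on these sets. Hence $\mathsf EU\asymp\varphi_n^p$ if $p<4$, and $\mathsf EU\gg\varphi_n^4\ell^d$ if $p=4$, $\beta\ge d/2$ and $F>0$. By Lemma A2(a), $\omega_n/\varphi_n^p$ tends to $0$ if $p<4$ and is bounded if $p=4$. In both cases, $U/\mathsf EU\to1$ in probability.

*Case $\beta\ge d/2$.* Here $W_n=U$ and $p_*+1=4$, so (i) and (iii) are proved. If $p>4$, the set $\mathcal B$ in (B.2) satisfies
$$\mathsf E\int_{\mathcal B}|Z|^p\ll\int_{\mathcal B}\varepsilon^{p/2}\ll a_n'\,T^{1-p/4}.$$
Together with (B.1), this gives the convergence in (ii). If $f(e_j)>0$, then $\xi_j(u)$ has no atoms, being either normal or infinitely divisible with infinite Lévy measure. The limit is therefore positive almost surely. Finally, $a_n'/\varphi_n^p\asymp b^{d(1-p/4)}\to\infty$.

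*Case $\beta<d/2$.* Here $3<p_*+1<4$, and
$$a_n/\varphi_n^p\asymp n^{d(p-p_*-1)/(2d+4\beta)}\,\ell^{(d-1)(p-1)/2}.$$
If $3<p<p_*+1$, Lemma A5(b) gives $V^{1/p}=o_{\mathsf P}(\varphi_n)$ uniformly in $f$. Hölder's inequality extends this to all smaller $p$, and (i) follows. If $p=p_*+1$ and $d=1$, then $a_n\asymp\varphi_n^p$ and the same lemma gives (2).

In the remaining cases, $a_n/\varphi_n^p\to\infty$. Moreover, $\mathsf EU=o(a_n)$. This is clear when $p<4$, and when $p\ge4$ it follows from $\mathsf EU\ll\int\varepsilon^2\ll\ell t_n^2/n$. Thus $W_n/a_n\rightsquigarrow S$ by Lemma A5(b), and $S>0$ almost surely when $F>0$. $\square$

## Appendix D. Bounds on the Dirichlet kernel

**Proof of Lemma A1.** Let $g_1(u,y)=y^ue^{-y}/\Gamma(u+1)$ and $I(u,y)=u\ln(u/y)-u+y$, so that $g_1(u,y)=g_1(u,u)e^{-I(u,y)}$. Then
$$k(s,x)=C_b\prod_{j=1}^{d+1}g_1(s_j/b,x_j/b),\qquad C_b=\Gamma(1/b+d+1)(eb)^{1/b}\sim\sqrt{2\pi}\,b^{-d-1/2}.$$
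By Stirling's formula, $g_1(u,u)\asymp(1+u)^{-1/2}$ on $[0,\infty)$ and $g_1(u,u)\sim(2\pi u)^{-1/2}$ at infinity. Therefore,
$$k(s,x)\asymp v(s)^{-1}\exp\Big\{-\sum_jI(s_j/b,x_j/b)\Big\},\tag{D.1}$$
and the ratio of the two sides tends to $(2\pi)^{-d/2}$ when $\min_js_j/b\to\infty$. The inequality $\ln z\le z-1$, applied to $\sqrt{y/u}$ and to $u/y$, gives
$$(\sqrt u-\sqrt y)^2\le I(u,y)\le(u-y)^2/y.$$

(a) The bound on $k$ is now immediate. The bound on $x_j+b$ follows from $\sqrt{x_j+b}\le\sqrt{s_j+b}+\sqrt b\,\rho(s,x)$. On $B(s,R)$, one has $|x_j-s_j|\le2(1+R)^2\{b(s_j+b)\}^{1/2}$. Using as coordinates the $d$ parts other than the largest part of $s$ gives the volume bound. The ratios $v(x)/v(s)$ and $v(s)/v(x)$ are at most $(1+\rho)^{d+1}$. Summation over the shells $\{i\le\rho<i+1\}$ then yields (A.1) and its tail version.

(b) For $s,y\in B(x,R)$, one has $s_j\sim y_j\sim x_j$ and $(s_j-y_j)^2/(by_j)\ll_R1$. The lower bound on $k$ follows from (D.1). If $x\in\mathcal C_j$, then for large $n$ the ball $B(x,1)$ contains the box on which $|y_l-x_l|\le(bx_l)^{1/2}/(d+1)$ for all $l\ne j$. This box has volume of order $v(x)$.

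(c) Let $x\to e_j$, and substitute $s_l=x_l+(bx_l)^{1/2}z_l$ for $l\ne j$. The Jacobian is equivalent to $v(x)$. Uniformly for bounded $z$, one has $v(s)\sim v(x)$ and $I(s_l/b,x_l/b)\to z_l^2/2$, while
$$I(s_j/b,x_j/b)\le\Big(\sum_{l\ne j}\sqrt{x_l}\,z_l\Big)^2\Big/x_j\to0.$$
Thus $v(x)k(s,x)$ converges locally uniformly to the standard normal density in $z$. Each ball $B(x,R)$ corresponds to a bounded set of values of $z$, so the tail bound in (a) justifies integrating the $p$th power.

(d) The kernel equals $C_b\,g(u,y)\,g_1(1/b-\|u\|_1,1/b-\|y\|_1)$, and the last factor is equivalent to $\{b/(2\pi)\}^{1/2}$. $\square$

**Proof of Lemma A2.** In the coordinates $(x_l)_{l\ne j}$, the set $\mathcal C_j$ contains $[0,1/(d+1)]^d$ and is contained in $[0,1/2]^d$. On this set, $\Pi\asymp\Pi_j$, where $\Pi_j=\prod_{l\ne j}(x_l+b)$. This gives the order of $\int\Pi^{-q}$.

Put $w_l=-\ln(x_l+b)$, so that $\mathcal C_j$ is mapped into $[0,\ell]^d$ and $dx=e^{-\sum w_l}dw$. The set of $x$ with $w\in[0,\ell]^d$ and $\Pi_j<y$ has volume
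$$\ell^{d-1}\int_{\ln(1/y)}^\infty e^{-r}\lambda_d(r/\ell)\,dr\le y\,\ell^{d-1}.$$
This completes the proof of (a).

Now take $y=Ty_n$. Then $\ln(1/y)/\ell\to d/2+\beta$, which lies in $(0,d)$ and is a continuity point of $\lambda_d$. The above volume is thus equivalent to $T\lambda_d(d/2+\beta)/n$. The same calculation gives the same equivalent when $[0,\ell]^d$ is replaced by $[\sqrt\ell,\ell-\sqrt\ell]^d$. Hence the difference between the two cubes contributes $o(1/n)$, whatever the value of $T$. On the smaller cube, $x\to e_j$ uniformly, so that $\Pi/\Pi_j\to1$ and $f(x)\to f(e_j)$. Summation over $j$ proves (b). $\square$

**Proof of Lemma A3.** The densities in $\Sigma(d,\beta,L)$ are uniformly bounded, and so are their gradients when $\beta>1$; see [3, Appendix A]. A vector $\Xi$ with density $k(s,\cdot)$ satisfies $\|\mathsf E\Xi-s\|_1\ll b$ and $\mathsf E\|\Xi-s\|_1^2\ll b$. Use the Hölder condition if $\beta\le1$, and the expectation of the first-order Taylor expansion otherwise. This gives the known bias bound
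$$\mathsf EZ(s)\ll b^{\beta/2}\asymp N^{-1/2}\ll\varepsilon(s)^{1/2}.\tag{D.2}$$

Since $t\ge1$, truncation changes the mean by at most $\int k(s,x)\varepsilon(x)^{1/2}f(x)\,dx\ll\varepsilon(s)^{1/2}$. Removing one observation changes it by $O(1/n)$. By (A.1), $n\,\mathsf E\{(h_X^t)^r\}\ll\varepsilon^{r-1}$, so the variance is $O(\varepsilon)$. Then (A.2) follows from Jensen's inequality if $r\le2$, and from Rosenthal's inequality if $r>2$.

Next, $|D_i(x)|\le p\int_{\mathcal B}h_x^t(|Z_i^t|+h_x^t)^{p-1}$, with $h_x^t\ll\varepsilon$ and $\int k(s,x)\,ds\ll1$. Hölder's inequality and (A.2) give
$$\mathsf E|D_i(x)|^q\ll n^{-q}\,\mathbf 1\{\varepsilon(x)\le t\}\int_{\mathcal B}k(s,x)\big\{\varepsilon(s)^{1/2}+\varepsilon(s)\big\}^{q(p-1)}ds.$$
Finally, the Efron–Stein inequality [6, Theorem 3.1] yields
$$\mathsf{var}\int_{\mathcal B}|Z^t|^p\le n\,\mathsf E\{D_1(X_1)^2\}.$$
These two bounds and (A.1) imply (A.3) and (A.4). $\square$
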